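# When the Parameter of a Filled Function Can Be Removed in $R^n$ Constrained Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Shang and Zhang defined filled functions for inequality constrained problems on $R^n$ and proposed one with a single parameter. We study when this parameter can be removed. For $n\ge2$, no deterministic parameter-free rule that examines the data at a bounded number of points per evaluation gives a continuously differentiable filled function for all smooth problems satisfying their assumptions. This holds even if the feasible set is a box, the points are chosen adaptively and all derivatives are supplied. It remains true in every non-quasianalytic Denjoy–Carleman class. For analytic or quasianalytic data, with the strictly feasible points dense in the feasible set, we give an explicit $C^\infty$ filled function without parameters. It uses values and gradients at one point, and for $n\ge2$ no one-point formula can do without derivatives.

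**Key Words.** Constrained global optimization, Filled function, Parameter-free method, Lower bound, Quasianalytic class.

**Mathematics Subject Classification (2020):** 90C26, 90C30, 26E10

## 1. Introduction

A filled function method leaves a local minimizer by minimizing an auxiliary function. The first such function, due to Ge [2], has two parameters whose correct values depend on the unknown solution. Much later work aims to reduce their number. Functions with one parameter appear in [1], [3], [8], and general inequality constraints are treated in [1], [4].

Parameter-free functions have also been proposed for unconstrained or box constrained problems, see [5], [6], [7], and the recent ones are continuously differentiable. Definitions and hypotheses vary among these papers. We know of no earlier result that decides when a smooth filled function can dispense with its parameter.

We consider the problem of Wang, Shang and Zhang [1],
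$$(P)\qquad \min_{x\in S}f(x),\qquad S=\{x\in R^n: g_i(x)\le0,\ i=1,\dots,m\}.$$
The *data* $f,g_1,\dots,g_m$ are always $C^\infty$. We call $(P)$ *admissible* if it satisfies the following assumptions.

- (A1) $S$ is the closure of $\{x: g_i(x)<0,\ i=1,\dots,m\}$.
- (A2) A global minimizer exists. The function $f$ takes finitely many values on the local minimizers, and the local minimizers with a given value form a compact set.
- (A3) The data and their gradients are Lipschitz on $R^n$.

These are the assumptions of [1], except that (A1) slightly strengthens the condition $\mathrm{cl\,int}\,S=S$ to the form used in the proofs there.

For a local minimizer $x^*$, let $S_1=\{x\in S:f(x)\ge f(x^*)\}$ and $S_2=S\setminus S_1$. Following [1], a function $P(\cdot,x^*)$ on $R^n$ is a *filled function* at $x^*$ if:

- (P1) it has a strict local maximum at $x^*$;
- (P2) its gradient is nonzero on $S_1\setminus\{x^*\}$ and on $R^n\setminus S$;
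- (P3) it has an unconstrained local minimizer in $S_2$ whenever $S_2\ne\emptyset$.

A lower bound needs a precise meaning of "parameter-free". A *rule with $K$ calls* is a deterministic procedure that receives $x$, $x^*$ and $f(x^*)$, makes at most $K$ calls, and returns $P(x,x^*)$. Each call names a point, chosen in the light of earlier answers, and obtains the full Taylor series of the data there. No continuity or computability is required of the procedure. For each fixed value of its parameter, the function of [1] is a rule with two calls, at $x$ and $x^*$. A scheme that tunes the parameter from a bounded number of samples is also a rule.

Let $M_0=1$, and let $M_k/k!$ be nondecreasing and logarithmically convex. The Denjoy–Carleman class $\mathcal C_M$ consists of the smooth functions $v$ that satisfy, on each compact set, $|\partial^\alpha v|\le c^{|\alpha|+1}M_{|\alpha|}$ for some $c$ and all $\alpha$. It is an algebra, contains the analytic functions and is closed under composition [9, Sections 2 and 4]. It is *quasianalytic* if $\sum_kM_k/M_{k+1}=\infty$. The analytic class $M_k=k!$ is quasianalytic, and the Gevrey classes $M_k=(k!)^s$, $s>1$, are not.

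**Theorem 1.1** *For $n\ge2$ the following are equivalent.*

*(a) $\mathcal C_M$ is quasianalytic.*

*(b) Some rule with one call, using only values and gradients, gives a $C^\infty$ filled function at every local minimizer of every problem with data in $\mathcal C_M$ that satisfies (A1).*

*(c) For some finite $K$, a rule with $K$ calls gives a $C^1$ filled function at every local minimizer of every admissible problem with data in $\mathcal C_M$.*

We also show that a formula in the values of the data at $x$ and $x^*$, which is the customary form of a filled function, already fails for polynomial objectives on a box.

Several ingredients are borrowed. The product of slacks in Section 2 comes from Huard's method of centres [10]. Forcing a critical point into each component of a region is the idea behind the routing functions of [11]. Lemma 2.1 is a weak form of the Kurdyka–Łojasiewicz inequality [12]. Section 3.2 combines a resisting oracle [13] with gluing along a convergent sequence, as in Peetre's theorem [14], and with a case of the free set theorem [15].

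Section 2 constructs the parameter-free function and proves that (a) implies (b), which clearly implies (c). Section 3 proves the lower bounds, which show that (c) implies (a), and examines their sharpness. Section 4 concludes.

## 2. A parameter-free filled function and its properties

In this section the data lie in a quasianalytic class $\mathcal C_M$. Put $u_0=f(x^*)-f$, $u_i=-g_i$ for $i\ge1$, and
$$u=\prod_{i=0}^mu_i,\qquad \Omega=\{x:u_i(x)>0,\ i=0,\dots,m\},\qquad \psi(x)=\frac1{1+\|x-x^*\|^2}.$$
Then $\Omega$ is an open subset of $S_2$, and $u=0$ on $\partial\Omega$. On $\Omega$ let $\Lambda(x)=\|x-x^*\|^2+1/u(x)$. Define
$$F(x,x^*)=\begin{cases}\psi(x)\big(1-\exp(-\|\nabla\Lambda(x)\|^2)\big),&x\in\Omega,\\ \psi(x),&x\notin\Omega.\end{cases}\tag{1}$$

**Lemma 2.1** *Every $z\in\partial\Omega$ has a neighborhood on which $\|\nabla u\|\ge u$.*

**Proof.** By [16], the restrictions to compact cubes of the functions in $\mathcal C_M$ are definable in an o-minimal structure. Hence the part $X$ of $\{\|\nabla u\|<u\}$ inside an open cube about $z$ is definable.

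Suppose that $z\in\mathrm{cl}\,X$. Curve selection and the monotonicity theorem [17] give a $C^1$ curve $\gamma:(0,1]\to X$ with monotone coordinates and $\gamma(0+)=z$. This curve has finite length, and $|(\log u\circ\gamma)'|\le\|\gamma'\|$. So $\log u$ is bounded along it, which contradicts $u(z)=0$. ■

**Theorem 2.1** *$F(\cdot,x^*)$ is $C^\infty$ on $R^n$, and $\nabla F=\nabla\psi$ outside $\Omega$.*

**Proof.** On $\Omega$ let $E=\exp(-\|\nabla\Lambda\|^2)$. The function $u^4\|\nabla\Lambda\|^2=\|2u^2(x-x^*)-\nabla u\|^2$ extends smoothly to $R^n$. By induction,
$$\partial^\alpha E=w_\alpha u^{-5|\alpha|}E\quad\text{on }\Omega,\qquad w_\alpha\in C^\infty(R^n).$$
Let $E_\alpha$ be $\partial^\alpha E$ extended by zero, and fix $z\in\partial\Omega$. For $x\in\Omega$ near $z$, Lemma 2.1 gives
$$\|\nabla\Lambda\|\ge\frac{\|\nabla u\|}{u^2}-2\|x-x^*\|\ge\frac1{2u}.$$
Therefore $|E_\alpha|\le c_\alpha u^{-5|\alpha|}e^{-1/(4u^2)}=O(u^2)=O(\|x-z\|^2)$. Thus each $E_\alpha$ is differentiable at $z$ with zero gradient. It follows that $\partial_iE_\alpha=E_{\alpha+e_i}$ everywhere. So $E_0$ is smooth and all its derivatives vanish outside $\Omega$. Since $F=\psi(1-E_0)$, the theorem follows. ■

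**Theorem 2.2** *The point $x^*$ is the unique global maximizer of $F$, and $\nabla F\ne0$ on $S_1\setminus\{x^*\}$ and on $R^n\setminus S$.*

**Proof.** For $x\ne x^*$ we have $F(x,x^*)\le\psi(x)<1=F(x^*,x^*)$. The two sets in question miss $\Omega$, and $\nabla\psi$ vanishes only at $x^*$. ■

**Theorem 2.3** *Every connected component of $\Omega$ contains a global minimizer of $F$. If (A1) holds and $S_2\ne\emptyset$, then $\Omega\ne\emptyset$.*

**Proof.** On a component of $\Omega$, the function $\Lambda$ tends to $+\infty$ at the boundary and at infinity. So it attains a minimum, where $\nabla\Lambda=0$ and $F=0$. Also $F\ge0$ everywhere. Under (A1), each point of $S_2$ is a limit of strictly feasible points, and these eventually lie in $\Omega$. ■

Thus (1) has properties (P1)–(P3) under (A1) alone. The feasible set may be unbounded.

**Remark:** Quasianalyticity enters only through Lemma 2.1, which is needed only on $\Omega$. For merely smooth data, suppose that each $z\in\partial\Omega$ admits a vector $d$ with $d^T\nabla u_i(z)>0$ whenever $u_i(z)=0$. Then $d^T\nabla u/u=\sum_i d^T\nabla u_i/u_i\to+\infty$ as $x\to z$ in $\Omega$, so the three theorems remain valid.

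## 3. Lower bounds and their sharpness

In Sections 3.1 and 3.2 we assume $n\ge2$. We write $B(c,r)$ for the closed ball with center $c$ and radius $r>0$. The box $[-3,3]^n$ is described by its $2n$ linear constraints.

### 3.1. Formulas in function values

Formula (1) is a discontinuous function of the values and gradients it uses, although the resulting $F$ is smooth. A fair lower bound must therefore allow discontinuous formulas.

**Lemma 3.1** *Let $W\subset R^n$ be nonempty and open, let $\Phi:W\times R\to R$ be arbitrary, and write $T_p(x)=\Phi(x,p(x))$. Assume that whenever $B(c,r)\subset W$ and $p=\lambda(\|x-c\|^2-r^2)$ with $\lambda\in\{1,2\}$, the function $T_p$ is $C^1$ and has a stationary point in $B(c,r)$. Then $\Phi(\cdot,0)$ is constant on the boundary of some closed ball in $W$.*

**Proof.** Suppose not. The above polynomials with $\lambda=1$ form an open subset $\mathcal P$ of the affine space $\{\|x\|^2+\ell:\ell\text{ affine}\}$. For a rational vector $e$ and a rational open ball $V\subset W$, let $\mathcal E(e,V)$ consist of those $p\in\mathcal P$ for which
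$$e^T\nabla T_p\ge1\text{ on }V,\qquad p(z)=e^T\nabla p(z)=0\text{ for some }z\in V.\tag{2}$$

These sets cover $\mathcal P$. Indeed, $T_p=\Phi(\cdot,0)$ is not constant on the connected sphere $\{p=0\}$. So its derivative along some tangent vector at some point of the sphere equals $2$. A nearby rational vector is tangent to the sphere at a nearby point, and (2) follows by continuity. By Baire's theorem, some $\mathcal E=\mathcal E(e,V)$ is dense in a nonempty open set $\mathcal O\subset\mathcal P$.

Take $p\in\mathcal E\cap\mathcal O$ and $z$ as in (2). For small $\delta>0$, let $q=2(\|x-z\|^2-\delta^2)$, and let $y\in B(z,\delta)$ be a stationary point of $T_q$. Put
$$\ell(x)=(q-p)(y)+\big[e^T\nabla(q-p)(y)\big]\frac{e^T(x-y)}{\|e\|^2}.$$
By (2), $\ell\to0$ as $\delta\to0$. Fix $\delta$ so small that $p+\ell\in\mathcal O$ and $y\in V$. Note that $(q-p-\ell)(y+\tau e)=\|e\|^2\tau^2$.

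For small $\eta>0$, choose $\tilde p\in\mathcal E$ so close to $p+\ell+\eta$ that the quadratic $(q-\tilde p)(y+\tau e)$ has two roots $\tau_1<\tau_2$ of modulus at most $2\sqrt\eta/\|e\|$. At the two corresponding points $T_q=T_{\tilde p}$. Applying (2) to $\tilde p$ gives
$$T_q(y+\tau_2e)-T_q(y+\tau_1e)\ge\tau_2-\tau_1.$$
Since $T_q$ is $C^1$, letting $\eta\to0$ yields $e^T\nabla T_q(y)\ge1$. This contradicts the choice of $y$. ■

**Theorem 3.1** *Let $\Psi$ be an arbitrary real function, and let*
$$P(x,x^*)=\Psi\big(x,x^*,f(x),g(x),f(x^*),g(x^*)\big).$$
*Each of the following classes contains a problem with a local minimizer at which $P$ is not a $C^1$ filled function:*

*(a) admissible problems with a linear objective and one rational constraint;*

*(b) problems with a polynomial objective of degree at most six on $[-3,3]^n$.*

**Proof.** Assume the contrary. In both cases we take $x^*=0$.

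(a) Let $W=\{x_1<0\}$, $f=x_1$ and
$$g=\frac{\|x-e_1\|^2-1}{(1+\|x\|^2)^3}\,p(x).$$
Then $f(0)=g(0)=0$, and $P(x,0)=\Phi(x,p(x))$ with $\Phi$ independent of $p$. For $p$ as in Lemma 3.1, $S$ is the disjoint union of $B(e_1,1)$ and $S_2=B(c,r)$. The problem is admissible, and (P3) supplies the stationary point. Hence $\Phi(\cdot,0)$ is constant on the boundary of some $B(c,r)\subset W$.

Now take $p=(\|x-c\|^2-r^2)(\|x-c\|^2-r_1^2)$, with $r_1>r$ and $B(c,r_1)\subset W$. Then $S$ consists of $B(e_1,1)$ and a spherical shell. The problem is admissible, with two local minimizers. Since $P$ is constant on $\partial B(c,r)$, it has a stationary point inside that sphere. This point is infeasible, which contradicts (P2).

(b) Let $W=(0,3)^n$ and $f=\|x\|^2p(x)$. Lemma 3.1 again gives a ball $B(c,r)$ on whose boundary $\Phi(\cdot,0)$ is constant. For $p=(\|x-c\|^2-r^2)^2$, the function $P$ has a stationary point in this ball, which lies in $S_1\setminus\{0\}$. ■

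### 3.2. Rules with a bounded number of calls

Here $\mathcal C_M$ is not quasianalytic. We first run the rule on a sequence of problems whose sets $S_2$ shrink. We then build a single problem that gives the rule the same answers on infinitely many of these runs. Simply superposing the problems would violate (A2). So we also remove their local minimizers, by connecting them to a deeper region along routes that the rule has not inspected.

For a smooth function $v$ on $R^d$, put $\|v\|_M=\sup_{x,\alpha}|\partial^\alpha v(x)|/M_{|\alpha|}$. A series that converges absolutely in this norm has its sum in $\mathcal C_M$ and may be differentiated termwise. A function is *flat* at a point if its Taylor series there is zero.

**Lemma 3.2** *For every open $U\subset R^d$ there is a function $\beta_U$ with $\|\beta_U\|_M\le1$ that is positive on $U$ and flat at all other points.*

**Proof.** We use [18, Theorem 1.3.5]. If $a_0\ge a_1\ge\dots>0$ has finite sum $a$, there is a smooth $v\ge0$ of integral one, supported in $[0,a]$, with $|v^{(k)}|\le2^k/(a_0\cdots a_k)$.

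The sequence $\mu_k=M_{k-1}/M_k$ is nonincreasing and summable. With $a_k=2\mu_{\max(k,l)}$ we get $\|v\|_M<\infty$, and $a\to0$ as $l\to\infty$. Since $M_jM_k\le M_{j+k}$, the product $v(x_1)\cdots v(x_d)$ also has finite norm. Choose countably many translates of such products, supported in $U$, whose positivity sets cover $U$. Add them with sufficiently small positive coefficients. ■

Fix a rule with $K$ calls, and let $N=(2n+1)K+1$.

**Lemma 3.3** *Let problems $(P_j)$, $j\ge1$, share $x^*$ and $f(x^*)$. Suppose that the function $T_j$ given by the rule for $(P_j)$ has a local minimizer $y_j$. Then there are sets $Q_j\ni y_j$, each of at most $N$ points, with the following properties.*

*(i) Let $Z_0,\dots,Z_N$ be pairwise disjoint sets, and let $\Sigma_1,\Sigma_2,\dots$ be pairwise disjoint sets. There are an index $a$ and an infinite set $J$ such that $Q_j$ misses $Z_a\cup\Sigma_i$ for all distinct $i,j\in J$.*

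*(ii) Let $J$ be infinite. Consider a problem with the same $x^*$ and $f(x^*)$ whose data have the same Taylor series on $Q_j$ as those of $(P_j)$, for every $j\in J$. If the rule gives a $C^1$ function $T$ for this problem, then $\nabla T=0$ at every cluster point of $(y_j)_{j\in J}$.*

**Proof.** Choose $0<\delta_j<1/j$ with
$$T_j(y_j\pm\delta_je_i)\ge T_j(y_j),\qquad i=1,\dots,n.\tag{3}$$
Let $Q_j$ consist of $y_j$ and all points called in these $2n+1$ evaluations.

(i) Each $Q_j$ misses some $Z_a$, so one index $a$ serves an infinite set $J_0$. Given an infinite set $J_k$, consider any $N+1$ of its elements. For one of them, say $i_k$, the set $\Sigma_{i_k}$ is missed by $Q_j$ for infinitely many $j\in J_k$. Let $J_{k+1}$ consist of those among these $j$ with $j>i_k$ and $\Sigma_j\cap Q_{i_k}=\emptyset$. This discards only finitely many. Take $J=\{i_0,i_1,\dots\}$.

(ii) In each of these evaluations the rule makes the same calls and receives the same answers for the new problem. Hence (3) holds with $T$ in place of $T_j$, for $j\in J$. Divide the differences by $\delta_j$ and pass to a cluster point $p$. This gives $\pm\partial_iT(p)\ge0$ for all $i$. ■

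**Theorem 3.2** *No rule with $K$ calls gives a $C^1$ filled function at every local minimizer of every admissible problem with $S=[-3,3]^n$ and $f\in\mathcal C_M$.*

**Proof.** Suppose that the rule does.

*Step 1: profiles.* For a bounded open interval $I$, let $\sigma_I(s)=\int_{-\infty}^s\beta_I\big/\int\beta_I$. It has finite norm and increases strictly from $0$ to $1$ across $I$. We join consecutive nodes $(s,v)$ and $(s',v')$ by the function $v+(v'-v)\sigma_{(s,s')}$, and we extend by constants beyond the extreme nodes. Let $\Gamma$ have the nodes
$$(0,0),\ (1,1),\ (2,-2),\ (3,-3),\ (4,1),\ (9n,2).$$

Let $I_j=(2+\frac1{j+1},2+\frac1j)$, with open middle third $\Pi_j$. Let $\frac12\ge\alpha_1>\alpha_2>\dots\to0$. For a set $J$ of positive integers, let $A_J$ have the nodes
$$(0,0),\ (1,1),\ (2,0),\quad (2+\tfrac1j,\alpha_j)\ \ (j\ge1),\quad (4,1),\ (9n,2),$$
together with both ends of $\Pi_j$, at height $-\alpha_j$, for each $j\in J$.

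The function $A_J$ is the sum of the terms $(v'-v)\sigma_{(s,s')}$. The terms belonging to $I_j$ involve at most three fixed functions $\sigma_I$, with coefficients of modulus at most $2\alpha_j$. Fix the $\alpha_j$ so small that this series converges absolutely in $\|\cdot\|_M$ for every $J$. For $j\in J$, the difference $A_J-A_{\{j\}}$ is then flat outside $\bigcup_{i\in J\setminus\{j\}}I_i$.

*Step 2: test problems.* Write $s=\|x\|^2$, and let $(P_j)$ have objective $f_j=A_{\{j\}}(s)$. Its local minimizers are the origin and the sphere $s=2$, with value $0$, and the shell $s\in\mathrm{cl}\,\Pi_j$, with value $-\alpha_j$. Also $f_j\in\mathcal C_M$ is constant outside a ball. So $(P_j)$ is admissible.

Take $x^*=0$. By (P3), $T_j$ has a local minimizer $y_j$ in $\Sigma_j=\{x:s\in I_j\}$. Choose distinct unit vectors $d_0,\dots,d_N$ and $\eta\in(0,1)$ so that the cones
$$Z_a=\{x\ne0:d_a^Tx\ge(1-\eta)\|x\|\}$$
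are pairwise disjoint. Take $Q_j$, $a$ and $J$ from Lemma 3.3.

*Step 3: the combined problem.* Let
$$U=\bigcup_{j\in J}\big(\Pi_j\setminus\{\|z\|^2:z\in Q_j\}\big),\qquad \phi=\tfrac13\beta_U,\qquad b=\sigma_{(1-\eta,1)}.$$
With $t=d_a^Tx/\|x\|\in[-1,1]$, define $f(0)=0$ and
$$f(x)=\Gamma(s)+(1-b(t))\,G(s,t),\qquad G(s,t)=A_J(s)-\Gamma(s)-(2+t)\phi(s).\tag{4}$$
For $s\notin(1,4)$ we have $G=0$. On $(1,2]$ we have $G=2\sigma_{(1,2)}$, on $[2,3]$ we have $G\ge\frac12$, and on $[3,4)$ we have $G=(3+\alpha_1)(1-\sigma_{(3,4)})$. Thus $G>0$ for $1<s<4$, and $f\le A_J(s)$ everywhere. Since $f=\Gamma(s)$ near the origin, $f\in\mathcal C_M$. It is constant outside a ball.

*Step 4: admissibility.* Let $x\ne0$ be a local minimizer on $S$. If $s\le1$ or $s\ge4$, then $f(x)=A_J(s)$, and a small move toward the origin decreases $A_J$ and hence $f$. So $1<s<4$, and there are three cases.

(1) $t<1$, and either $t\ge1-\eta$ or $\phi(s)>0$. The factors $1-b$ and $G$ in (4) are positive and nonincreasing in $t$, and one of them strictly decreases as $t$ grows. Rotating $x$ slightly toward $d_a$ decreases $f$, a contradiction.

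(2) $t<1-\eta$ and $\phi(s)=0$. Along the ray through $x$ we have $f=A_J-(2+t)\phi\le A_J$, with equality at $x$. So $s$ is a local minimizer of $A_J$. Since $J$ is infinite, $s\ne2$, and hence $s\in\mathrm{cl}\,\Pi_j$ for some $j\in J$. But $A_J$ is constant on $\mathrm{cl}\,\Pi_j$, and $\phi>0$ on a dense subset of it. Thus $f$ takes smaller values arbitrarily near $x$, a contradiction.

(3) $t=1$. Along this ray $f=\Gamma(s)$, so $s=3$.

Therefore the only local minimizers are $0$ and $\sqrt3\,d_a$, and the problem is admissible.

*Step 5: the contradiction.* Let $j\in J$ and $z\in Q_j$. If $z=0$, then $f=f_j$ near $z$. Otherwise $b(t)=0$ near $z$, because $z\notin Z_a$, and there
$$f-f_j=(A_J-A_{\{j\}})(s)-(2+t)\phi(s).$$
The number $\|z\|^2$ lies neither in $U$ nor in any $I_i$ with $i\in J\setminus\{j\}$. Hence $f-f_j$ is flat at $z$, and Lemma 3.3(ii) applies.

Let $p$ be a cluster point of $(y_j)_{j\in J}$. Then $\|p\|^2=2$, and $t\le1-\eta$ at $p$ because $y_j\notin Z_a$. So $f(p)=A_J(2)=0$, and $p\in S_1\setminus\{x^*\}$. Yet $\nabla T(p)=0$, which contradicts (P2). ■

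This completes the proof of Theorem 1.1. The test problems above have infinitely many minimizers, as [1] expressly allows. The next theorem shows that assuming finitely many does not help. Neither does knowing bounds on all derivatives.

**Theorem 3.3** *The conclusion of Theorem 3.2 also holds for the class of admissible problems with $f=x_1$, one constraint with $\|g\|_M\le1$, compact $S$, and at most three local minimizers.*

**Proof.** Suppose that the rule succeeds on this class. "Lowest" refers to the coordinate $x_1$.

*Step 1: pieces.* A *spike* is the convex hull of a point $q$, its apex, and a ball $B(c,r)$ with $c_1+2r<q_1$. Its *zone* is the interior of the convex hull of $q$ and $B(c,2r)$. The zone contains the whole spike except the apex. Spikes with a common apex, small radii and distinct centers of equal height have disjoint zones.

Choose spikes $D_0,\dots,D_N$ with apex $0$, centers on $\{x_1=-5\}$ and disjoint zones $Z_0,\dots,Z_N$. Let $O=B(-\frac74e_1,\frac14)$, whose lowest point is $-2e_1$. Give it the zone $\Sigma=\{-4<x_1<-1\}$. For each $a$, choose spikes $L_{a0},\dots,L_{aN}$ with apex $-2e_1$, whose balls lie in $\mathrm{int}\,D_a$ and are centered on $\{x_1=-3\}$. We make their zones pairwise disjoint subsets of $\Sigma$, which is possible because $n\ge2$.

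For $j\ge1$, let $O_j$, $L_{jab}$, $\Sigma_j$ be the images of $O$, $L_{ab}$, $\Sigma$ under $x\mapsto4^{-j}x$, with zones scaled likewise. The $\Sigma_j$ are disjoint. By convexity, the ball of $L_{jab}$ still lies in $\mathrm{int}\,D_a$. Call the sets $D_a$, $O_j$, $L_{jab}$ *pieces*.

Let $x^*=3e_2$. A *configuration* consists of $B(e_1,1)$, $B(x^*+e_1,1)$ and any collection of pieces that includes $O_j$ whenever it includes some $L_{jab}$. Its union $S$ is compact, since the scaled pieces shrink to $0$. The point $x^*$ is a local minimizer of $x_1$ on $S$.

*Step 2: the constraint.* List as $U_1,U_2,\dots$ the rational open balls $U$ such that, for every piece $X$, one of the following holds:

- $U$ misses $X$;
- $U$ lies in the zone of $X$;
- $X$ is a spike and $U$ contains its apex.

Only finitely many pieces come near a given $x\ne0$. So all sufficiently small rational balls containing $x$ are in the list. For a configuration with union $S$, define
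$$g=\sum_k\varepsilon_k2^{-k}\beta_{U_k}.$$
Here $\varepsilon_k=1$ if $U_k$ misses $S$, $\varepsilon_k=-1$ if $U_k$ lies in one member of the configuration, and $\varepsilon_k=0$ otherwise. Then $\|g\|_M\le1$ and $S=\{g\le0\}$, and $g<0$ in the interior of every member. So (A1) and (A3) hold.

We claim that enlarging a configuration changes the Taylor series of $g$ only in the zones of the added pieces. It suffices to show that $U_k$ lies in such a zone whenever $\varepsilon_k$ changes. This is clear if $U_k$ lies in an added piece. Otherwise $U_k$ misses the old union and meets an added piece $X$. If $U_k$ is not in the zone of $X$, it contains the apex of $X$. That apex is not in the old union, so $X=L_{jab}$ and $O_j$ was also added. Then $U_k$ meets $O_j$, and hence lies in its zone $\Sigma_j$. The claim follows.

*Step 3: the contradiction.* Let $(P_j)$ have $O_j$ as its only piece. Its feasible set consists of three disjoint balls, so it has three local minimizers. By (P3), $T_j$ has a local minimizer $y_j\in O_j$. Take $Q_j$, $a$ and $J$ from Lemma 3.3. For each $j\in J$, choose $b(j)$ so that $Q_j$ misses the zone of $L_{j,a,b(j)}$.

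Consider the configuration with pieces $D_a$ and $O_j$, $L_{j,a,b(j)}$ for $j\in J$. By convexity, a local minimizer must be the lowest point of every member containing it. The lowest points of $B(e_1,1)$ and of $O_j$ are apexes of spikes in the configuration. The lowest point of $L_{j,a,b(j)}$ is interior to $D_a$. So the only local minimizers are $x^*$ and the lowest point of $D_a$, and the problem belongs to the class.

By Step 2, Lemma 3.3(ii) applies. As $y_j\to0$, it gives $\nabla T(0)=0$. But $0\in S_1\setminus\{x^*\}$, which contradicts (P2). ■

**Remark:** Theorems 3.2 and 3.3 need less than $C^1$. Their proofs only use strict differentiability at points $p\in S_1$, that is, $T(y')-T(y)=\nabla T(p)^T(y'-y)+o(\|y'-y\|)$ as $y,y'\to p$. So allowing kinks inside $S_2$, as the function of [1] does, is no remedy.

### 3.3. Sharpness

To conclude that the least number of parameters is exactly one, we need a valid one-parameter function. Theorem 2.3 of [1] does not provide it when $S$ is unbounded.

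**Example.** Let $n=m=1$ and
$$f(x)=-\frac{4x^2+4x}{1+4x^2},\qquad g(x)=-\frac{x}{\sqrt{1+x^2}}\cdot\frac{x^2-1}{x^2+1}.$$
Then $S=[-1,0]\cup[1,\infty)$. The local minimizers are $-1,0,1$, with values $0,0,-8/5$, and the problem is admissible. Take $x^*=0$. On $S_2=[1,\infty)$ we have $f<-1<g\le0$, and $g$ decreases. There the function of [1] equals $-x^4+(e^{g^3}-1)/\rho$, which is strictly decreasing. So (P3) fails for every $\rho>0$. The data are analytic, and (1) is a filled function for this problem.

Part (a) of the next theorem supplies a replacement. Parts (b) and (c) show that continuity of the gradient and the bound on the calls are both essential in Theorem 1.1.

With $u_i$, $\Omega$, $\psi$ as in Section 2, put $H=\exp(-\sum_{i=0}^m1/u_i)$ on $\Omega$ and $H=0$ elsewhere. Then $H$ is smooth and $0\le H<1$.

**Theorem 3.4** *For smooth problems satisfying (A1), each of the following can be obtained at every local minimizer from values of the data alone:*

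*(a) with one call and one parameter $\rho$, a $C^\infty$ function that is filled for all sufficiently small $\rho>0$;*

*(b) with one call and no parameter, a differentiable and locally Lipschitz filled function;*

*(c) for any sequence $1=t_0>t_1>\dots\to0$ fixed in advance, a $C^\infty$ filled function with no parameter that needs one call where $H=0$ and at most $k+1$ calls where $H\ge t_k$.*

**Proof.** Each function below equals $\psi$ outside $\Omega$ and has gradient $\nabla\psi$ there. Since a neighborhood of $x^*$ misses $\Omega$, this gives (P1) and (P2). For (P3) we may assume $\Omega\ne\emptyset$, by (A1).

(a) Take $\psi(1-H/\rho)$. It tends to zero at infinity, and it has a negative value when $\rho<\sup H$. It then attains its minimum, necessarily in $\Omega$.

(b) Let $\chi$ be smooth, supported in $(\frac34,\frac32)$ and equal to one near $1$. Take
$$T=\psi-\sum_{k\ge1}4^{-k}\chi(2^kH)\sum_{i=1}^n\cos(4^kx_i).$$
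At most one $k$ contributes at each point. The series is smooth on $\Omega$, with gradient bounded on bounded sets. It is also $O(H^2)$, so it is differentiable with zero gradient outside $\Omega$. Thus $T$ is differentiable and locally Lipschitz.

Fix a segment from $x^*$ to a point of $\Omega$. For large $k$ it contains a point where $H=2^{-k}$. Let $z$ be a nearest point of the lattice $2\pi4^{-k}\mathbb Z^n$. On the cube $\|x-z\|_\infty\le\frac\pi24^{-k}$ we have $2^kH=1+O(2^{-k})$. So for large $k$ the cube lies in $\Omega$, and on it $T=\psi-4^{-k}\sum_i\cos(4^kx_i)$. On each face the outward derivative is at least $1-\|\nabla\psi\|>0$. Hence the minimum over the cube is attained in its interior.

(c) Fix a dense sequence $z_1,z_2,\dots$ in $R^n$. For $k\ge1$ fix a smooth $\chi_k:R\to[0,1]$ with $\chi_k(t_k)=1$ and compact support in $(0,t_{k-1})$, the supports being disjoint. Call $k$ *active* if $H(z_i)<t_{k-1}$ for all $i\le k$, and take
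$$T=\psi\Big(1-\sum_{k\text{ active}}\chi_k(H)\Big)\ge0.$$
Where $H\ge t_k$, only indices up to $k$ can contribute, which gives the count of calls. If $\Omega=\emptyset$, then $T=\psi$. Otherwise some $H(z_i)$ is positive, so finitely many indices are active and $T$ is smooth.

The range of $H$ is an interval containing $0$. The least $k$ for which $t_k$ lies in this range is therefore active. At a point where $H=t_k$, we have $T=0$, a global minimum in $\Omega$. ■

Since $t_k$ may decrease as fast as we wish, an arbitrarily slow growth in the number of calls as $H\to0$ is enough.

## 4. Conclusions

Consider $C^1$ filled functions in the sense of [1], in dimension $n\ge2$, evaluated by a deterministic rule with a bounded number of calls. For admissible smooth problems, and in every non-quasianalytic class, one problem-dependent parameter is necessary and sufficient. In every quasianalytic class none is needed, but a one-point formula must then use derivatives.

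Properties (P1)–(P3) guarantee that a minimizer exists in $S_2$. They do not guarantee that a given local search reaches it, and we make no claim about the numerical efficiency of (1). We have also not determined how many function values per evaluation are needed to replace the gradients in (1) for analytic data.
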